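# PathStop: A Sharp Threshold and Optimal Costs for Stopping Misinformation on Branching Cascades Without a Central Observer

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies quickest misinformation detection when nobody observes the whole cascade, so that each forward must be allowed or blocked from its own forwarding path. News and misinformation are known supercritical branching processes with finitely many edge classes, positive transition probabilities and nondegenerate offspring laws of finite variance. We show that one explicit number $g^*$, computed from the two mean matrices, decides what such rules can do. If $g^*\le 0$, every rule that lets news survive also lets misinformation survive. If $g^*>0$, misinformation can be held to finite expected reach, and $g^*$ is the supremum of the growth rates that news can keep. An optimal rule then needs only a scalar tag and depth-independent thresholds. We determine its expected reach up to constant factors. The reach is a power of the inverse false alarm probability, with an explicit exponent. At distance $\varepsilon$ from the threshold it diverges like $\exp(\mathrm{const}/\sqrt\varepsilon)$ or like $\varepsilon^{-2}$, apart from one borderline case that we leave open.

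## 1 Introduction

False stories can travel farther and faster than true ones [18], so a useful countermeasure has to act while a story is spreading. Wei, Kang, Wang and Ying [19] cast this task as an optimal stopping problem. In their model, each retweet receives an edge class, the classes form a Markov chain, and delay is costly only when the story is false. Their algorithm, QuickStop, compares a scalar statistic with time-independent thresholds.

QuickStop and its successors [12, 16] rely on a central observer, who pools evidence from different branches and makes one decision for the whole cascade. An end-to-end encrypted messaging service has no such observer. It can, however, let each copy of a message carry a small tag that the forwarding device updates. Forwarding limits are a simple example of control without access to content [11].

This setting is harder than ordinary sequential testing. Evidence accumulates linearly along a path, while the number of paths grows exponentially. Blocking one copy does nothing to the others, and a false story needs only one lineage that keeps looking like news. We therefore ask when any path-based rule can stop misinformation and spare news, and at what cost. We answer both questions for the branching model of Section 2, with known laws satisfying (A1)–(A3).

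- **Problem Formulation.** We carry the asymmetric cost of [19] over to rules that see only the forwarding path. The error cost is no longer additive over decisions. Even so, an optimal rule needs only one scalar and depth-independent thresholds (Theorem 1).

- **A Sharp Threshold.** We give a necessary and sufficient condition for containment, including the critical case (Theorem 2). The impossibility half covers randomized rules with unlimited memory. We also find how fast news can grow under containment, and when it can keep almost all of its audience.

- **Algorithm and Analysis.** When containment is possible, the least expected reach of misinformation at false alarm probability $a$ is $\Theta(a^{-\beta/(1-\beta)})$ for an explicit $\beta\in(0,1)$ (Theorem 3). The algorithm PathStop attains this order. Except in one borderline case, we also find how the reach diverges near the threshold, up to constant factors (Theorem 4).

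A central observer achieves reach $O(\log(1/a))$ whenever the two laws differ in every class. Removing the observer thus makes the cost polynomial on one side of the threshold and makes containment impossible on the other. Section 6 discusses earlier work and the sources of our techniques.

## 2 Model and Problem Statement

A cascade is a rooted tree. The root is the source post, and every other node is a forward along an edge of the social network. Each node has a class in a finite set $\mathcal Z$, computed for instance from the features of the sender and the recipient. The source has a fixed class $z_0$.

Hypothesis $H_0$ says that the story is news, and $H_1$ that it is misinformation. Under $H_i$, nodes reproduce independently. A node of class $z$ has a number of children with law $p_{i,z}$ and mean $R_i(z)$, and their classes are drawn independently from $\alpha_i(\cdot|z)$. The mean matrices are
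$$M_i(z,z')=R_i(z)\,\alpha_i(z'|z).$$
Write $\rho$ for spectral radius. Throughout the paper, both laws are known and satisfy the following assumptions.

- **(A1)** All transition probabilities $\alpha_i(z'|z)$ are positive.
- **(A2)** Each $p_{i,z}$ has finite variance and gives positive probability to both $\{1\}$ and $\{2,3,\dots\}$.
- **(A3)** $\rho(M_0)>1$ and $\rho(M_1)>1$.

Poisson and negative binomial laws satisfy (A2). Assumption (A3) says that both kinds of story can go viral.

Every node also holds an independent uniform random number, its *coin*. A **local rule** $\delta$ allows or blocks each node as a measurable function of the classes and coins on the path from the source to that node. It sees nothing else, in particular no siblings and no timestamps.

A node is *delivered* if it and all its ancestors are allowed. Let $Y_n$ count the delivered nodes at depth $n$, and let $\bar Y_n$ count all nodes at depth $n$ of the unfiltered cascade. The story *survives* if $Y_n>0$ for all $n$.

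A *word* $w$ of length $|w|=n$ is a sequence of $n+1$ classes. It is *closed* if its first and last classes agree. Let $M_i(w)$ be the product of the entries of $M_i$ along $w$. Let $k(w)$ be the probability, over the coins, that a node with path $w$ is delivered. Then $k$ can only decrease as a word is extended, and
$$E_i[Y_n]=\sum_{|w|=n}M_i(w)k(w),\tag{1}$$
where the sum is over words starting at $z_0$. Finally, define
$$\ell(z,z')=\log\frac{M_0(z,z')}{M_1(z,z')},\qquad S(w)=\log\frac{M_0(w)}{M_1(w)},$$
$$A_\theta(z,z')=M_0(z,z')^{\theta}M_1(z,z')^{1-\theta},\qquad \Lambda(\theta)=\log\rho(A_\theta).$$

## 3 Optimal Stopping Approach for Path-Local Containment

### Error Cost

Let $s^*_z>0$ be the survival probability of unfiltered news from a source of class $z$, and put $s^*=s^*_{z_0}$. Let $s(\delta)$ be the survival probability of news under $\delta$. A false alarm is the extinction of news that would otherwise have survived. Its probability is
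$$P_{\rm FA}(\delta)=s^*-s(\delta).$$

### Propagation Cost

As in [19], only misinformation pays for spreading. Its expected *reach* is
$$N(\delta)=E_1\Big[\sum_{n\ge0}Y_n\Big].$$
An allowed copy remains subject to the rule, so we need no separate cost for missed detection. With priors $\pi_0,\pi_1>0$ and unit costs $c_{\rm I},c>0$, the problem is
$$\inf_\delta\ \pi_0c_{\rm I}P_{\rm FA}(\delta)+\pi_1cN(\delta).\tag{2}$$
We also use the constrained form $\mathcal N(a)=\inf\{N(\delta):P_{\rm FA}(\delta)\le a\}$.

### The Optimal Rule

For a source of class $z$ and $\lambda>0$, let
$$V_z(\lambda)=\sup_\delta\{\lambda s(\delta)-N(\delta)\}.$$
Problem (2) corresponds to $\lambda=\pi_0c_{\rm I}/(\pi_1c)$. For $y\in[0,1]$, put
$$\phi_{i,z}(y)=1-\sum_jp_{i,z}(j)(1-y)^j,\qquad \phi_z=\phi_{0,z},\qquad \psi_z(y)=\phi_z(y)-y\phi_z'(y).$$
Define the monotone operator
$$(\mathcal TW)_z(\lambda)=\max\Big\{0,\ -1+\inf_{y\in[0,1]}\Big[\lambda\psi_z(y)+\sum_{z'}M_1(z,z')\,W_{z'}\Big(\frac{\lambda\phi_z'(y)\alpha_0(z'|z)}{M_1(z,z')}\Big)\Big]\Big\}.\tag{3}$$

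**Theorem 1.** *Assume (A1)–(A3).*

*(a) There are thresholds $\tau_z\in(0,1]$ and maps $u_{z,z'}:[0,1]\to[0,1]$, independent of depth, that define the following rule. A node with class $z$ and tag $t$ is allowed with probability $\min\{1,t/\tau_z\}$, and its children of class $z'$ receive the tag $u_{z,z'}(\max\{t,\tau_z\})$. Started from tag $s$, this rule minimizes $N(\delta)$ over all local rules with $s(\delta)\ge s$, provided one of them has finite reach.*

*(b) The supremum defining $V$ is attained, and $V=\mathcal TV$. If $W_z(\lambda)\le\lambda$ for all $z,\lambda$ and $W\le\mathcal TW$, then $W\le V$.* □

The infimum over $y$ has no counterpart in [19]. It appears because a copy of a news item is worth less when other copies are likely to survive. The proof is in Appendix A.2.

### The Containment Threshold

Define
$$g^*=\inf_{\theta\ge1}\frac{\Lambda(\theta)}{\theta}.$$

**Theorem 2.** *Assume (A1)–(A3).*

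*(a) If $g^*\le0$, then under every local rule with $s(\delta)>0$, misinformation survives with positive probability.*

*(b) Suppose $g^*>0$. For all $g\in(0,g^*)$ and $a>0$, there is a local rule using finitely many tag values such that $N<\infty$, $P_{\rm FA}\le a$, and surviving news almost surely has $\limsup_n n^{-1}\log Y_n\ge g$. Under every local rule with $N<\infty$, news almost surely has $\limsup_n n^{-1}\log Y_n\le g^*$.*

*(c) If $\Lambda'(1)>\Lambda(1)$, then for each $a>0$ some local rule with $N<\infty$ has $E_0Y_n\ge(1-a)E_0\bar Y_n$ for all $n$. Otherwise, every local rule with $N<\infty$ has $E_0Y_n/E_0\bar Y_n\to0$.* □

There are thus three phases: news can be left almost untouched, news survives only with a vanishing share of its audience, or containment is impossible. In the middle phase our rule selects a forwarding pattern that news produces abundantly, and more often than misinformation does. It then thins that pattern until misinformation dies out. The pattern may be atypical even for news. The proof is in Appendix A.3.

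### The Optimal Cost

Let $y_z^*=\sum_{z'}\alpha_0(z'|z)s^*_{z'}$, so that $s_z^*=\phi_z(y_z^*)$. Define
$$\hat M(z,z')=\phi_z'(y_z^*)\,\alpha_0(z'|z),\qquad \hat\ell=\log\frac{\hat M}{M_1},\qquad \hat\Lambda(\theta)=\log\rho\big(M_1e^{\theta\hat\ell}\big),$$
with all operations taken entrywise. The matrix $\hat M$ counts children whose siblings all leave finite cascades.

Strict concavity of $\phi_z$ gives $\sum_{z'}\hat M(z,z')s^*_{z'}<s_z^*$, so $\hat\Lambda(1)<0<\hat\Lambda(0)$. By convexity, $\hat\Lambda$ has a unique zero $\beta$ in $(0,1)$, and $\hat\Lambda'(\beta)<0$.

**Theorem 3.** *Assume (A1)–(A3) and $g^*>0$, and let $B=\mathcal N(s^*/2)$. For $0<a\le s^*/2$,*
$$\mathcal N(a)=\Theta\big(B\,a^{-\beta/(1-\beta)}\big).$$
*For a fixed news model, the constants are uniform over $M_1$ in any compact set of positive matrices with spectral radius above one. In particular, for fixed laws the optimal cost (2) is $\Theta(c^{1-\beta})$ as $c\to0$.* □

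For comparison, suppose that for every class the joint law of the number and classes of the children differs between $H_0$ and $H_1$. A central observer can deliver nodes one at a time, observe their children, and block everything when the likelihood ratio of $H_1$ to $H_0$ reaches $1/a$. Ville's inequality gives $P_{\rm FA}\le a$. Let $r<1$ be the largest Bhattacharyya coefficient over the classes. Under $H_1$, more than $n$ nodes are delivered with probability at most $a^{-1/2}r^n$. The reach is therefore $O(\log(1/a))$, whatever the sign of $g^*$.

It remains to determine $B$ near the threshold.

**Theorem 4.** *Fix a model satisfying (A1)–(A3) with $g^*=0$. Denote its misinformation mean matrix by $M_1^c$ and its function $\Lambda$ by $\Lambda_c$. Replace $M_1^c$ by $M_1=e^{-\varepsilon}M_1^c$. Then $g^*>0$, and the following hold as $\varepsilon\downarrow0$.*

*(a) If $\Lambda_c(\theta_*)=0$ for some $\theta_*>1$, then*
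$$B=\Theta\left(\exp\left(\pi\theta_*\sqrt{\frac{\Lambda_c''(\theta_*)}{2(\theta_*-1)\,\varepsilon}}\right)\right).$$

*(b) If $\inf_{\theta\ge1}\Lambda_c(\theta)>0$, then $B=\Theta(\varepsilon^{-2})$.* □

We do not determine the rate in the remaining case, where $\Lambda_c$ is positive on $[1,\infty)$ with infimum zero. Theorems 3 and 4 are proved in Appendices A.4 and A.5.

## 4 PathStop: A Path-Local Containment Algorithm

The rule of Theorem 1 is optimal but implicit. For a fixed model with $g^*>0$, the following explicit rule attains the optimal order as $a\to0$.

- **Offline.** Compute $\hat\ell$ and $\beta$. For each source class, take a finite-tag *base rule* from Theorem 2(b) with $P_{\rm FA}\le a_0$. Set $x_0=(1-\beta)^{-1}\log(K_0/a)$. The constants $a_0$ and $K_0$ come from Appendix A.4 and do not depend on $a$.

- **Online.** The source has tag $x_0$. A child of class $z'$, whose parent has class $z$ and tag $x>0$, receives the tag $x+\hat\ell(z,z')$. Nodes with a positive tag are allowed. The first node on a path with a nonpositive tag starts the base rule, which governs its entire subtree.

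The first stage protects a news item that is being kept alive by only a few copies. The second stage removes misinformation.

### 4.1 Computational and Memory Complexities

A message carries either one real number or one state of the base rule. Each forward takes a table look-up, at most one addition and comparison, and at most one coin toss. The tables do not depend on $a$ or on the size of the cascade.

## 5 Illustration with the Weibo Transition Matrices

Suppose the offspring laws do not depend on the class, with means $R_0$ and $R_1$. Let
$$D_\theta=(\theta-1)^{-1}\log\rho\big(\alpha_0^\theta\alpha_1^{1-\theta}\big)$$
be the Rényi divergence rate, with entrywise operations, and let $D_1$ be its limit at $\theta=1$. The conditions in Theorem 2 become
$$\text{almost full audience: } R_1<e^{D_1},\qquad\qquad \text{containment: } R_1<\inf_{\theta>1}R_0^{\theta/(\theta-1)}e^{D_\theta}.$$
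A rule that sees only the hop count corresponds to a single class. It achieves containment only if $R_1<R_0$.

For the matrices in Tables 1 and 2 of [19], $D_1\approx1.12$. News can then keep almost all of its audience when $R_1$ is below about $3$.

The cycle most favorable to news is the loop at class 0, with ratio $0.828/0.163\approx5.08$. If $0.828R_0>1$, the containment threshold is $R_1\approx5.08R_0$ and Theorem 4(b) applies. If $0.828R_0<1$, news cannot survive on that loop alone and Theorem 4(a) applies. These matrices were fitted to chronological sequences rather than paths, so the numbers are only illustrative.

## 6 Related Work

The edge classes and the asymmetric cost come from [19]. Oren-Loberman, Azar and Huleihel [12] and Toma and Huleihel [16] place the Markov chain along forwarding paths, as we do, and keep a central auditor. Asymptotically optimal tests for a single Markov stream are given in [15]. In the decentralized sequential detection of [17], messages flow toward a fusion center. Here they flow away from the source and are never fused.

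Branching models have been used to design warnings and tags against fake news [9, 20], and to study its competition with correct news [8]. Those papers study other interventions and do not optimize over path-based rules.

Several ideas in our proofs come from earlier work.

- The quantity $\inf_{t>0}\Lambda(1+t)/t$ is the maximal speed of the branching random walk $S$ on the news cascade [4]. It is positive exactly when $g^*$ is.
- Survival of a branching random walk with a given linear barrier is studied in [5], and its near-critical decay in [3, 7]. Test functions built from complex roots go back to Brunet and Derrida [6] and were used rigorously by Bérard and Gouéré [3].
- Our comparisons of survival probabilities adapt the electrical method of Lyons [10] and of Pemantle and Peres [14].
- Using a promised value as the state follows Abreu, Pearce and Stacchetti [1].

The barrier results concern one process and a prescribed barrier. Our problem applies the same rule to two processes, and our converses hold for every local rule.

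## 7 Conclusions

For known branching models satisfying (A1)–(A3), we determined when a path-local rule can stop misinformation and spare news, the form of an optimal rule, and the order of its cost. The analysis assumes that all devices apply the rule honestly. Tampered tags, finite networks with cycles, and the borderline case of Theorem 4 remain open.

## A Appendices

### A.1 Preliminaries

The letters $K$ and $\kappa$ denote positive constants that may change from line to line. We use two standard facts.

**Tilting** [13, Ch. 4]. The function $\Lambda$ is convex, and $\Lambda''>0$ everywhere unless $\Lambda$ is affine. Both $\Lambda(\theta)$ and the positive right eigenvector $h_\theta$ of $A_\theta$, normalized to sum one, extend analytically near each real $\theta$. The matrix
$$Q_\theta(z,z')=e^{-\Lambda(\theta)}A_\theta(z,z')h_\theta(z')/h_\theta(z)$$
is stochastic, and under it $\ell$ has stationary mean $\Lambda'(\theta)$. The same holds for $\hat\Lambda$ and $\hat\ell$, with corresponding $\hat h_\theta$ and $\hat Q_\theta$.

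**Branching** [2, Chs. I and V]. Under (A1)–(A3), the unfiltered cascade survives with positive probability, and $\bar Y_n\to\infty$ almost surely on survival. In a single-type Galton–Watson process with mean $m>1$ and finite variance, the size of generation $j$ divided by $m^j$ has a positive limit almost surely on survival.

By (A3), we may fix a positive multiple $v$ of the Perron vector of $M_1$ such that
$$M_1v\ge v+1.\tag{4}$$

By (A2), $\phi_{i,z}$ is strictly concave and $C^2$ on $[0,1]$, with $0<p_{i,z}(1)\le\phi'_{i,z}\le R_i(z)$. The function $1/\phi_{i,z}(y)-1/(R_i(z)y)$ is positive and continuous on $(0,1]$, and it has a finite positive limit at $0$. Hence there are $0<\kappa_-\le\kappa_+$ such that
$$\frac{x}{1+\kappa_+x}\le\phi_{i,z}(y)\le\frac{x}{1+\kappa_-x},\qquad x=R_i(z)y.\tag{5}$$

**Lemma 1.** *Let $s_0,a>0$, and let $\delta$ be a rule for some source class $z$ with $s(\delta)\ge s_0$. Then every source class has a rule with $P_{\rm FA}\le a$ and reach at most $KN(\delta)$. Here $K$ depends only on $s_0$, $a$, the news model and an upper bound on the entries of $M_1$.*

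*Proof.* Allow all nodes of depth less than $m$. At depth $m$, start $\delta$ at the nodes of class $z$ and block the others. Under $H_0$, the nodes of depth $m-1$ independently have infinite delivered subtrees, each with probability at least
$$s_1=\min_{z'}\phi_{z'}(\alpha_0(z|z')s_0)>0.$$
The survival probability is therefore at least $E_0[1-(1-s_1)^{\bar Y_{m-1}}]$, which tends to the unfiltered one. Fix $m$ large. The reach is at most $K(1+N(\delta))$, and $N(\delta)\ge s_0$. ∎

**Lemma 2.** *If $g^*\le0$ and $\Lambda>0$ on $[1,\infty)$, then $S(w)\le0$ for every closed word, and $S$ is bounded above on all words.*

*Proof.* We have $\Lambda(\theta)/\theta\to0$ along a sequence $\theta\to\infty$. A closed word satisfies $e^{|w|\Lambda(\theta)}\ge M_1(w)e^{\theta S(w)}$, so $S(w)\le0$. Any word reduces to one without repeated classes by deleting closed subwords, and these deletions do not decrease $S$. ∎

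**Checkpoint rules.** Let $\Omega$ be a set of closed words of length $n$ at a class $z$, and write $M_i(\Omega)=\sum_{w\in\Omega}M_i(w)$. Starting from class $z$, allow the source and all nodes whose depth is not a multiple of $n$. Allow a node of depth $jn$ with probability $q_j$ if its last $n$ steps form a word of $\Omega$, and block it otherwise.

Under $H_i$, the sequence $(Y_{jn})_j$ is a single-type branching process. Its $j$th offspring law has mean $q_jM_i(\Omega)$ and second moment bounded uniformly in $j$. Moreover, $N\le K\sum_jE_1Y_{jn}$.

### A.2 Proof of Theorem 1

Let $s^{(n)}(\delta)$ be the $H_0$-probability that some node of depth $n$ has all its proper ancestors allowed. Let $N^{(n)}(\delta)=E_1\sum_{j<n}Y_j$. Then $s^{(n)}\downarrow s$ and $N^{(n)}\uparrow N$.

For a source of class $z$, let $\mathcal E^n_z$ be the set of $(s,N)\in[0,1]\times[0,\infty)$ such that some rule has $s^{(n)}\ge s$ and $N^{(n)}\le N$. These sets decrease in $n$, and $\mathcal E_z^0$ is the whole strip.

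For a family $\mathcal E=(\mathcal E_z)$, define two families of subsets of the strip.

- $G(\mathcal E)_z$ consists of the pairs $(\bar s,\bar N)$ for which there are $(s_{z'},N_{z'})\in\mathcal E_{z'}$ with
$$\bar s\le\phi_z\Big(\sum_{z'}\alpha_0(z'|z)s_{z'}\Big),\qquad \bar N\ge1+\sum_{z'}M_1(z,z')N_{z'}.\tag{6}$$
- $F(\mathcal E)_z$ consists of the pairs $(s,N)$ with $s\le q\bar s$ and $N\ge q\bar N$ for some $q\in[0,1]$ and $(\bar s,\bar N)\in G(\mathcal E)_z$.

Both operations preserve convexity, because $\phi_z$ is concave. Conditioning on the source's coin then shows, by induction, that $\mathcal E^{n+1}=F(\mathcal E^n)$.

In (6) we have $N_{z'}\le\bar N/M_1(z,z')$. If $s>0$ in the definition of $F$, then $q\ge s$ and $\bar N\le N/s$. All auxiliary variables thus lie in compact sets, while pairs with $s=0$ always belong to $F(\mathcal E)_z$. It follows that $G$ and $F$ preserve closedness, and that $\mathcal E=\bigcap_n\mathcal E^n$ satisfies $\mathcal E=F(\mathcal E)$.

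**Part (a).** Let $N_z(t)$ and $\bar N_z(t)$ be the least second coordinates above $t$ in $\mathcal E_z$ and $G(\mathcal E)_z$, with value $\infty$ if there is none. For $t>0$,
$$N_z(t)=t\min_{t\le t'\le1}\bar N_z(t')/t'.$$
The function $\bar N_z$ is convex, lower semicontinuous and at least $1$. So $\bar N_z(t')/t'$ has compact convex sublevel sets in $(0,1]$. It therefore has a minimizer $\tau_z$ and is nondecreasing to the right of $\tau_z$. The minimum above is attained at $t'=\max\{t,\tau_z\}$.

When $\bar N_z(t')<\infty$, let $u_{z,z'}(t')$ be values $s_{z'}$ satisfying (6) for the pair $(t',\bar N_z(t'))$. Otherwise set them to zero. Induction on $n$ shows that, whenever $N_z(t)<\infty$, the tag rule started from $(z,t)$ has $s^{(n)}\ge t$ and $N^{(n)}\le N_z(t)$. Letting $n\to\infty$ gives $s\ge t$ and $N\le N_z(t)$.

Conversely, any rule with survival probability at least $t$ and finite reach $N$ has $(t,N)\in\mathcal E_z$. Hence the tag rule is optimal.

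**Part (b).** By part (a), $V_z(\lambda)=\max_{\mathcal E_z}(\lambda s-N)$, and a rule attains this value. Let $V^n$ be the corresponding maximum over $\mathcal E^n$, so that $V^0_z(\lambda)=\lambda$. Maximizers have $N\le\lambda$, so $V^n\downarrow V$ by compactness.

By the definition of $F$, $V_z^{n+1}(\lambda)$ is the positive part of
$$\max\Big[\lambda\phi_z\Big(\sum_{z'}\alpha_0(z'|z)s_{z'}\Big)-1-\sum_{z'}M_1(z,z')N_{z'}\Big],$$
where the maximum is over the convex set $\prod_{z'}\mathcal E^n_{z'}$. Replacing $\phi_z$ by its tangent at any $y$ can only increase this maximum. For the tangent at a maximizer, first-order optimality shows that the maximum is unchanged. With the tangent at $y$, the maximum equals $-1$ plus the bracket in (3) for $W=V^n$. Hence $V^{n+1}=\mathcal TV^n$.

Taking decreasing limits gives $V=\mathcal TV$. If $W\le V^0$ and $W\le\mathcal TW$, monotonicity gives $W\le V^n$ for every $n$. ∎

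### A.3 Proof of Theorem 2

**Part (a).** We first show that $S$ is almost surely bounded above on the paths of the unfiltered news cascade. If $\Lambda>0$ on $[1,\infty)$, this is Lemma 2. Otherwise $\Lambda(\theta)\le0$ for some $\theta>1$. Sum $e^{(\theta-1)S(w)}h_\theta(z)$ over the nodes of depth $n$, where $w$ and $z$ are a node's path and class. Under $H_0$ this sum is a nonnegative supermartingale, so it is almost surely bounded. The claim follows.

Now let $s(\delta)>0$. For some $x\ge0$, news still survives with positive probability if we also block all nodes with $S>x$. It suffices to show that misinformation can survive this stricter rule. Its delivered paths satisfy $M_1(w)\ge e^{-x}M_0(w)$.

Fix $n$. Let $\eta$ be the history of a node, consisting of a word $w$ with $|w|\le n$ and its coins. Define $G_i(\eta)$ as $M_i(w)$ times the conditional $H_i$-probability that the node's subtree contains a delivered node of depth $n$. Put $\Gamma=e^x\kappa_+/\kappa_-$. We claim that $G_1\ge G_0/\Gamma$.

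This is clear for undelivered nodes and at depth $n$. For any other node, let $\Sigma_i$ be the sum of $G_i$ over the possible classes of a child, averaged over the child's coin. Backward induction gives $\Sigma_1\ge\Sigma_0/\Gamma$. If $\Sigma_0=0$, then $G_0=0$. Otherwise (5) gives
$$\frac1{G_1}\le\frac1{\Sigma_1}+\frac{\kappa_+}{M_1(w)}\le\Gamma\Big(\frac1{\Sigma_0}+\frac{\kappa_-}{M_0(w)}\Big)\le\frac{\Gamma}{G_0}.$$
Averaging over the source's coin gives $P_1(Y_n>0)\ge P_0(Y_n>0)/\Gamma$. Let $n\to\infty$.

**Part (b).** For $\theta\ge1$, Hölder's inequality and (1) give
$$E_0Y_n\le(E_1Y_n)^{1-1/\theta}\Big(\sum_{|w|=n}M_0(w)^\theta M_1(w)^{1-\theta}\Big)^{1/\theta}\le KN^{1-1/\theta}e^{n\Lambda(\theta)/\theta}.$$
Markov's inequality and the Borel–Cantelli lemma yield the upper bound on the growth rate.

For the construction, fix $g'\in(g,g^*)$. There is $\theta\ge1$ with
$$\Lambda'(\theta)\ge g',\qquad \Lambda(\theta)-(\theta-1)\Lambda'(\theta)\ge g'.\tag{7}$$
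Indeed, $\theta=1$ works if $\Lambda'(1)\ge g'$. Otherwise the bound $\Lambda(\theta)\ge g^*\theta$ forces $\Lambda'(\theta)=g'$ for some $\theta>1$, and it also gives the second inequality there.

Let $\Omega$ consist of the closed words of length $n$ at $z_0$ with $|S(w)-n\Lambda'(\theta)|\le\nu n$. For fixed $\nu>0$, the law of large numbers and positivity of $Q_\theta$ give $Q_\theta(\Omega)\ge\kappa$ for large $n$. On closed words,
$$M_0(w)=Q_\theta(w)\,e^{n\Lambda(\theta)-(\theta-1)S(w)}.$$
By (7), for small $\nu$ and large $n$,
$$M_0(\Omega)\ge e^{ng},\qquad M_1(\Omega)\le\tfrac12e^{-ng}M_0(\Omega).$$

Use the checkpoint rule with $q_j=e^{ng}/M_0(\Omega)$. Its offspring mean is at most $1/2$ under $H_1$, so $N<\infty$. Under $H_0$ the mean is $e^{ng}$, so news survives with positive probability and then grows at rate $g$ along the checkpoints. The construction in Lemma 1 reduces $P_{\rm FA}$ to at most $a$ and preserves both properties. The tag stores only a bounded counter and the classes since the last checkpoint.

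**Part (c).** Let $w_n$ be the first $n$ steps of the chain $Q_1$ started at $z_0$, and put $S_n=S(w_n)$. Since $A_1=M_0$, the weight $M_0(w)$ lies within constant factors of $e^{|w|\Lambda(1)}Q_1(w)$.

Suppose $\Lambda(1)<\gamma<\Lambda'(1)$. Block a node of depth $n$ when $S<\gamma n-x$. Then $E_1Y_n\le Ke^{x-(\gamma-\Lambda(1))n}$, which is summable. For every $n$,
$$1-\frac{E_0Y_n}{E_0\bar Y_n}\le K\,Q_1\big(S_j<\gamma j-x\text{ for some }j\big).$$
The right side tends to zero as $x\to\infty$, by the strong law.

Suppose instead that $\Lambda'(1)\le\Lambda(1)$. Put $k_\infty=\lim_nk(w_n)$. By (1),
$$N\ge\kappa\,E_{Q_1}\Big[k_\infty\sum_ne^{n\Lambda(1)-S_n}\Big].$$
At the return times to $z_0$, the exponent is a random walk with integrable steps of nonnegative mean. Almost surely it does not tend to $-\infty$, so the series diverges. Thus $N<\infty$ forces $k_\infty=0$ almost surely, and
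$$E_0Y_n/E_0\bar Y_n\le KE_{Q_1}[k(w_n)]\to0.\qquad∎$$

### A.4 Proof of Theorem 3

The number $\beta$ and the Perron roots and vectors below depend continuously on $M_1$. Together with Lemma 1, this makes all constants uniform as stated. Note that $s^*/2\le B<\infty$.

**Lower bound.** Let
$$J_z(\lambda)=\lambda s_z^*-V_z(\lambda)=\min_\delta\{\lambda P_{\rm FA}(\delta)+N(\delta)\}.$$
By Lemma 1, any rule from class $z$ with $P_{\rm FA}\le s_z^*/2$ has $N\ge\kappa B$. Therefore
$$J_z(\lambda)\ge\kappa\min\{\lambda,B\}.\tag{8}$$
Take $y=y_z^*$ in the equation $V=\mathcal TV$, and use $\psi_z(y_z^*)+\sum_{z'}\hat M(z,z')s^*_{z'}=s^*_z$. This gives
$$J_z(\lambda)\ge\min\Big\{\lambda s_z^*,\ \sum_{z'}M_1(z,z')J_{z'}\big(\lambda e^{\hat\ell(z,z')}\big)\Big\}.\tag{9}$$

Let $(z,\lambda)$ evolve by drawing $z'$ from $\hat Q_\beta(z,\cdot)$ and multiplying $\lambda$ by $e^{\hat\ell(z,z')}$. Start from $\lambda\ge B$ and stop when $\lambda\le B$. This time is almost surely finite because $\hat\Lambda'(\beta)<0$, and at this time $\lambda\ge\kappa B$. For a small constant $\kappa_1$, consider
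$$\min\Big\{\frac{J_z(\lambda)}{\lambda^\beta\hat h_\beta(z)},\ \kappa_1B^{1-\beta}\Big\}.$$
By (9), this is a bounded supermartingale up to the stopping time. By (8), it equals $\kappa_1B^{1-\beta}$ at that time. Optional stopping gives
$$J_z(\lambda)\ge\kappa_2\lambda^\beta B^{1-\beta}\qquad(\lambda\ge B).$$

For $a\le\kappa_2/2$, take $\lambda=B(\kappa_2/(2a))^{1/(1-\beta)}$. Then
$$\mathcal N(a)\ge J_{z_0}(\lambda)-\lambda a\ge\kappa Ba^{-\beta/(1-\beta)}.$$
For the remaining $a\le s^*/2$, use $\mathcal N(a)\ge B$.

**Upper bound.** We analyze PathStop with base rules that have $P_{\rm FA}\le a_0$ and reach at most $N_0$, where $N_0\ge1$. Put $L=\max|\hat\ell|$ and
$$(\hat{\mathcal L}f)(z,x)=\sum_{z'}\hat M(z,z')f(z',x+\hat\ell(z,z')),\qquad f_\theta(z,x)=e^{(\theta-1)x}\hat h_\theta(z).$$
Then $\hat{\mathcal L}f_\theta=e^{\hat\Lambda(\theta)}f_\theta$.

Let $\beta'=\beta^2$, so that $\hat\Lambda(\beta')>0$. Since $2(\beta-1)\le\beta'-1\le\beta-1$, we have $f_\beta^2\le Kf_{\beta'}$ and $f_{\beta'}\le Kf_\beta$ on $x\ge-L$. Fix $\kappa_3>0$ so small that, for every $\xi>0$,
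$$D=\xi(f_\beta-\kappa_3f_{\beta'})\ge\xi f_\beta/2\qquad\text{on }x\ge-L.$$

Consider an allowed node of class $z$ whose children's rules have false alarm probabilities $d_{z'}$. Put $\Delta=\sum_{z'}\hat M(z,z')d_{z'}$. By Taylor's theorem, the node's own false alarm probability is
$$\phi_z(y_z^*)-\phi_z\Big(y_z^*-\sum_{z'}\alpha_0(z'|z)d_{z'}\Big)\le\Delta+K\Delta^2.$$
For $x>0$ and a sufficiently small constant $\xi$,
$$\hat{\mathcal L}D+K(\hat{\mathcal L}D)^2\le D-\kappa\xi f_{\beta'}+K\xi^2f_\beta^2\le D.$$

Let $a_0$ be the minimum of $D$ over $\mathcal Z\times[-L,0]$. Modify PathStop by allowing the entire subtree of each node that is still in the first stage at depth $n$. Backward induction bounds the false alarm probability of the modified rule by $D(z_0,x_0)$. The two rules agree at depths less than $n$, so PathStop has $P_0(Y_{n-1}>0)\ge s^*-D(z_0,x_0)$ for every $n$. Hence, for a constant $K_0\ge1$,
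$$P_{\rm FA}\le K_0e^{-(1-\beta)x_0}.$$

For the reach, let $U(z,x)=KN_0e^{\beta x}\hat h_\beta(z)-v(z)$, with $K$ so large that $U\ge N_0$ on $x\ge-L$. By (4),
$$1+\sum_{z'}M_1(z,z')U(z',x+\hat\ell(z,z'))\le U(z,x).$$
Induction on the number of levels gives $N\le U(z_0,x_0)\le KN_0e^{\beta x_0}$.

With $x_0=(1-\beta)^{-1}\log(K_0/a)$, we obtain $P_{\rm FA}\le a$ and $N\le KN_0a^{-\beta/(1-\beta)}$. This proves the claim in Section 4. For the uniform bound, Lemma 1 supplies base rules with $N_0\le KB$.

Finally, minimizing $a+c\,a^{-\beta/(1-\beta)}$ over $a$ gives the order $c^{1-\beta}$ of (2). ∎

### A.5 Proof of Theorem 4

We have $\Lambda(\theta)=\Lambda_c(\theta)+(\theta-1)\varepsilon$, with $\Lambda_c\ge0$ on $[1,\infty)$ and $\Lambda_c(1)>0$. Hence $g^*>0$. Below, $\varepsilon$ is small and no constant depends on it.

#### Part (a)

**Step 1: an oscillating harmonic function.** The point $\theta_*$ minimizes $\Lambda_c$, which is not constant. So $\Lambda_c'(\theta_*)=0$ and $\Lambda_c''(\theta_*)>0$. Near $\theta_*$ we can write $\Lambda_c(\zeta)/(\zeta-1)=\chi(\zeta)^2$, where $\chi$ is analytic, real on the real axis, and satisfies
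$$\chi(\theta_*)=0,\qquad\chi'(\theta_*)=\sqrt{\Lambda_c''(\theta_*)/(2(\theta_*-1))}.$$
Then $\zeta=\chi^{-1}(i\sqrt\varepsilon)=\theta+i\omega$ solves $\Lambda(\zeta)=0$, with
$$\theta=\theta_*+O(\varepsilon),\qquad\omega=\sqrt\varepsilon/\chi'(\theta_*)+O(\varepsilon^{3/2}).$$
Put $b=\pi/\omega$. The exponent in the theorem equals $\theta b+o(1)$, so we must prove $B=\Theta(e^{\theta b})$.

Let
$$(\mathcal Lf)(z,x)=\sum_{z'}M_1(z,z')f(z',x+\ell(z,z')).$$
The eigenvector $h_\zeta$ is within $O(\omega)$ of a fixed positive vector. So $h_\zeta(z)=|h_\zeta(z)|e^{i\omega t_z}$ with $t_z$ bounded. The function
$$H(z,x)=-\omega^{-1}\,\mathrm{Im}\big(e^{\zeta x}h_\zeta(z)\big)=e^{\theta x}|h_\zeta(z)|\,\frac{\sin(-\omega(x+t_z))}{\omega}$$
satisfies $\mathcal LH=H$. Fix a constant
$$L\ge1+\max_z|t_z|+\max|\ell|+\max_z\log\frac{R_0(z)}{p_{0,z}(1)}.$$
The formula for $H$ gives three estimates.

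- **(H1)** For all $x$, $|H|+|\partial_xH|\le K(1+|x|)e^{\theta x}$ and $|H|\le K(1+|x+b|)e^{\theta x}$.
- **(H2)** On $[-b+L,-L]$, $H\ge\kappa e^{\theta x}$.
- **(H3)** On the two layers $[-b-2L,-b-L]$ and $[L,2L]$, $H\le-\kappa e^{\theta x}$.

**Step 2: lower bound.** Take any rule with $s\ge s^*/2$ and $N<\infty$. Give a word $w$ the position $S(w)-x_1$, where $x_1>2L$ is a constant chosen below. Call $w$ *low* if it and all its prefixes have position at most $-2L$. Call it *high* if it is a one-step extension of a low word and is not low. High words have positions in $(-2L,-L]$.

Let $f=H\cdot\mathbf 1\{x\ge-b+L\}$, which is nonnegative for $x\le-L$. For $x\le-2L$, we have $\mathcal Lf=f$ unless $x\in[-b,-b+2L]$. By (H1),
$$\mathcal Lf\le f+Ke^{-\theta b}\qquad(x\le-2L).$$
Write $f(w)$ for the value of $f$ at the last class and the position of $w$. Multiply this inequality by $M_1(w)k(w)$ and sum over low words, level by level. Since $k$ decreases along paths and $f\ge0$, the sums telescope to
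$$\sum_{w\text{ high}}M_1(w)k(w)f(w)\le f(z_0,-x_1)+Ke^{-\theta b}N.$$

Low and high words satisfy $M_0(w)\le e^{x_1}M_1(w)$. In particular, the expected number of delivered low nodes under $H_0$ is finite. So, almost surely, news survives only if it has a delivered high node. On high words $f\ge\kappa$, by (H2). Therefore
$$\frac{s^*}2\le\sum_{w\text{ high}}M_0(w)k(w)\le K(1+x_1)e^{-(\theta-1)x_1}+Ke^{x_1}e^{-\theta b}N.$$
Choose $x_1$ so that the first term on the right is at most $s^*/4$. Then $N\ge\kappa e^{\theta b}$.

**Step 3: upper bound.** We construct a subsolution of (3). Fix $\theta'\in(\theta_*,2\theta_*-1)$, so that $\Lambda_c(\theta')>0$. Let
$$F(z,x)=H(z,x)+\xi e^{\theta'x}h_{\theta'}(z).$$
For a sufficiently small constant $\xi>0$, the function $F$ still satisfies (H3). Moreover,
$$\mathcal LF\ge F+\kappa e^{\theta'x},\qquad |F|+|\partial_xF|\le K(1+|x|)e^{\theta x}\quad(x\le2L).\tag{10}$$

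Put $\tilde W=\mu F+v$, where $\mu=K_1e^{\theta b}$. Choose $K_1$ so large that $\tilde W\le0$ on both layers in (H3). Write $\lambda=K_2\mu e^x$, where $K_2$ is a large constant, and define
$$W_z(\lambda)=\begin{cases}\max\{\tilde W(z,x),0\},&x\in I:=[-b-L,L],\\[2pt]0,&\text{otherwise.}\end{cases}$$
Then $W\ge\tilde W$ on $[-b-2L,2L]$. On $I$ we have $|F|\le Ke^x$ and $\mu e^x\ge\kappa$. So $W_z(\lambda)\le\lambda$ when $K_2$ is large.

To check $W\le\mathcal TW$, fix $x\in I$ and $y\in[0,1]$. Put $d=\log(R_0(z)/\phi_z'(y))\ge0$. By (A2), $d\le Ky$, and $-\phi_z''$ is bounded away from zero on $[0,1/2]$. Hence
$$\psi_z(y)=-\int_0^yt\,\phi_z''(t)\,dt\ge\kappa y^2\ge\kappa d^2.$$
The arguments of $W$ in (3) have positions $x+\ell(z,z')-d$, which lie in $[-b-2L,2L]$. By (4) and (10), the bracket in (3) is therefore at least
$$\lambda\psi_z(y)+(\mathcal L\tilde W)(z,x-d)\ \ge\ 1+\tilde W(z,x)+\mu\Big[\kappa K_2e^xd^2-K(1+|x|)e^{\theta x}d+\kappa e^{\theta'x}\Big].$$
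The quadratic in $d$ is nonnegative provided that
$$K^2(1+|x|)^2e^{(2\theta-1-\theta')x}\le4\kappa^2K_2.$$
The coefficient $2\theta-1-\theta'$ is bounded below by a positive constant. So this holds for all $x\le L$ once $K_2$ is large. Thus $\mathcal TW\ge W$ on $I$, and $\mathcal TW\ge0=W$ elsewhere.

Theorem 1(b) now gives $V\ge W$. At $x=-L$ we have $\lambda=K_2\mu e^{-L}$, and $W\ge\kappa\mu$ by (H2). So some rule has $\lambda s-N\ge\kappa\mu$. This rule has $s\ge\kappa$ and $N\le\lambda\le Ke^{\theta b}$. Lemma 1 gives $B\le Ke^{\theta b}$.

#### Part (b)

Let $\ell_c$ and $S_c$ refer to the critical model, so that $S(w)=S_c(w)+\varepsilon|w|$. By Lemma 2, $S_c\le K$.

**Lower bound.** Take a rule with $s>0$, and put $m_n=E_0Y_n$. By (1),
$$N\ge\kappa\sum_ne^{-\varepsilon n}m_n.$$
Let $G_n$ be the expected number, under $H_0$, of delivered nodes of depth $n$ with an infinite delivered subtree. Then $G_0=s$. Apply the upper bound in (5) to each delivered node of depth $n$, and then apply Jensen's inequality. This gives
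$$\frac{G_n}{m_n}\le\frac{G_{n+1}/m_n}{1+\kappa_-G_{n+1}/m_n},\qquad\text{that is,}\qquad\frac1{G_n}\ge\frac1{G_{n+1}}+\frac{\kappa_-}{m_n}.$$
Summing yields the Nash-Williams type bound $1/s\ge\kappa_-\sum_n1/m_n$. By the Cauchy–Schwarz inequality,
$$\frac Ns\ge\kappa\Big(\sum_ne^{-\varepsilon n/2}\Big)^2\ge\kappa\varepsilon^{-2}.$$

**Upper bound.** Let $\sigma(z)$ be the supremum of $S_c$ over words starting at $z$. It is finite, and
$$\ell_c(z,z')+\sigma(z')-\sigma(z)\le0.$$
Call $(z,z')$ *tight* if equality holds. The matrix with entries
$$M_1^c(z,z')\,e^{\theta(\ell_c(z,z')+\sigma(z')-\sigma(z))}$$
has spectral radius $e^{\Lambda_c(\theta)}$. As $\theta\to\infty$, it converges to the restriction of $M_1^c$ to tight pairs. By hypothesis this limit has spectral radius above one, so some power of it has a diagonal entry above one.

Closed words made of tight pairs have $S_c=0$. There is therefore a set $\Omega$ of closed words at one class, all of one length $n$, with
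$$m:=M_0(\Omega)>1,\qquad M_1(\Omega)=e^{-\varepsilon n}m.$$
Use the checkpoint rule with $q_j=r_j/(m\,r_{j-1})$, where
$$r_j=\min\{m^j,\ \varepsilon^{-1}e^{\varepsilon nj/2}\}.$$
For small $\varepsilon$ we have $r_0=1$ and $q_j\le1$. Then $E_0Y_{jn}=r_j$ and $E_1Y_{jn}=e^{-\varepsilon nj}r_j$, so $N\le K\varepsilon^{-2}$.

Under $H_0$, the sequence $Y_{jn}/r_j$ is a martingale of mean one. Its $j$th increment has variance at most $Kr_{j-1}/r_j^2\le K/r_j$, and
$$\sum_j\frac1{r_j}\le\sum_jm^{-j}+\varepsilon\sum_je^{-\varepsilon nj/2}\le K.$$
The second moment inequality gives $P_0(Y_{jn}>0)\ge\kappa$ for all $j$, so $s\ge\kappa$. Lemma 1 gives $B\le K\varepsilon^{-2}$. ∎
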